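# The Split Rank of a Strictly Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when finitely many rounds of split cuts produce the mixed-integer hull of a strictly convex body. They always do when there are at most three integer variables, and this can fail with four. For ellipsoids the threshold lies between five and six. Below it, one absolute constant bounds the split rank, whatever the size, shape and position of the ellipsoid and the number of continuous variables. In the pure integer case, the split rank of ellipsoids in $\mathbb R^n$ is bounded if and only if $n\le 6$. For $n\ge7$, the split rank of a Euclidean ball tends to infinity with its radius. The absolute constant comes from a compactness argument and is not explicit.

*Key words*: mixed-integer nonlinear programming; split rank; strictly convex body; Delaunay polytope

*MSC subject classification*: Primary: 90C11, 90C25; Secondary: 52C07

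---

## 1. Introduction

Two basic questions about a family of cutting planes are whether one round of cuts has a finite description, and how many rounds are needed to reach the convex hull of the feasible points. For strictly convex bodies, Dadush, Dey and Vielma answered the first question. The Chvátal-Gomory (CG) closure of such a body is a rational polytope [10], and its split closure is defined by finitely many disjunctions [11]. This paper concerns the second question.

For bounded pure integer problems, finitely many rounds of CG cuts suffice [4, 21]. With continuous variables, even split cuts may never finish.

**Theorem 1.1 ([8])** *There is a rational polytope with two integer variables and one continuous variable whose split rank is infinite.*

The split closures of a rational polytope do converge to its mixed-integer hull [13, 19], and the obstruction to finite convergence is understood. Dey and Louveaux [14] treated intersection cuts from two rows. Basu, Cornuéjols and Margot [2] characterized intersection cuts of finite split rank by their 2-hyperplane property, and Del Pia [12] studied disjunctive cuts for general polyhedra.

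In the pure integer case the issue is whether the rank is bounded independently of the data. Rational polygons have split rank at most two [1], but there is no bound for polytopes in $\mathbb R^3$ [5, 6]. Bhardwaj and Narayanan [3] recently bounded the split rank of a rational polyhedron by a polynomial in its encoding length.

We show that curvature changes both answers. The table gives the largest number of integer variables for which each property holds throughout a class. The last two rows contain our results.

| Class | Finite split rank, continuous variables allowed | Bounded split rank, pure integer case |
|---|---|---|
| Rational polytopes | 1 | 2 |
| Strictly convex bodies | 3 | not considered here |
| Ellipsoids | 5 | 6 |

Finite convergence is governed by the lattice width of certain lattice polytopes, through a criterion that is the strictly convex counterpart of those in [2, 12]. Strict convexity forces these polytopes to have no integer points other than their vertices. For ellipsoids they are Delaunay polytopes. The thresholds then come from Howe's theorem [20] and from Erdahl's work [16] on quadratic polynomials that are nonnegative on a lattice. The first obstruction for ellipsoids is the 27-vertex Schläfli polytope of the lattice $E_6$. Delaunay polyhedra also appear in [22], which studies different closures in the lifted space of integer quadratic programming.

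The uniform bound requires more than this criterion. Pure integer bodies always have finite rank, and ellipsoids can degenerate relative to the lattice at several scales at once. Polyhedral approximation does not help, since the statement is false for polytopes. Nor do CG cuts suffice: the ellipse $(x_1/k)^2+(2x_2-1)^2\le1$ contains the classical triangle with vertices $(0,0),(0,1),(k,1/2)$ and has the same integer points, so its CG rank grows with $k$. Our main tool is a way to simulate split cuts inside a lattice subspace that is not a face of the relaxation.

Section 2 states the results and outlines their proofs. Section 3 contains the separation lemmas. Sections 4 and 5 treat strictly convex bodies and ellipsoids. Two auxiliary proofs are in the appendix.

## 2. Background and Proof Outline

Let $n=p+d$. A *mixed lattice* $\Lambda$ of type $(p,d)$ is the image of $\mathbb Z^p\times\mathbb R^d$ under an invertible affine map. Unless stated otherwise, $\Lambda=\mathbb Z^p\times\mathbb R^d$, and $\pi$ is the projection onto $\mathbb R^p$. An affine function $a$ is *integral* if $a(\Lambda)\subseteq\mathbb Z$.

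**Definition 2.1** *For a convex set $Q$ and an integral function $a$, let*
$$Q_a=\operatorname{conv}\{x\in Q: a(x)\le0\text{ or }a(x)\ge1\}.$$
*Put $Q^0=Q$ and $Q^{t+1}=\bigcap_a(Q^t)_a$. The split rank of $Q$ is the least $t$ with $Q^t=Q_I:=\operatorname{conv}(Q\cap\Lambda)$, or $\infty$ if there is none.*

A *strictly convex body* is a compact, full-dimensional convex set whose boundary contains no segment. Ellipsoids are solid and full-dimensional. No rationality is assumed.

If $B$ is an affine subspace spanned by points of $\Lambda$ and containing all continuous directions, then integral functions of $\Lambda\cap B$ extend to integral functions of $\Lambda$. Closures of subsets of $B$ may therefore be computed in $B$.

The following facts are standard in similar settings (see [9, 13, 19]) and are proved in the appendix.

**Lemma 2.1** *Let $Q$ be convex.*

*(i) If $b$ is affine and $b\le0$ on $Q$, then $Q^t\cap\{b=0\}\subseteq(Q\cap\{b=0\})^t$.*

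*(ii) If $Q+\Gamma=Q$ for a convex cone $\Gamma$, then the same holds for every $Q_a$ and $Q^t$.*

*(iii) If $\psi$ is an affine map and $a\circ\psi$ is integral whenever $a$ is, then $\psi(Q^t)\subseteq\psi(Q)^t$.*

*(iv) If $Q$ is compact, then each $Q^t$ is compact and $\bigcap_tQ^t=Q_I$.*

Since CG cuts are split cuts, we also have the following.

**Theorem 2.1 ([4, 7, 21])** *If $d=0$, every compact convex set has finite split rank. If the set has no integer point, its rank is at most a number depending only on $p$.*

We say that $T\subseteq\mathbb Z^p$ has *width one* if $a(T)=\{0,1\}$ for some integral $a$. A lattice polytope is *empty* if its only integer points are its vertices.

**Theorem 2.2 ([18, 20])** *The vertex set of an empty lattice polytope of dimension 1, 2 or 3 has width one. Some empty 4-simplices do not have width one.*

Call a quadratic polynomial on $\mathbb R^k$ *Delaunay* if its quadratic part is positive definite and it is nonnegative on $\mathbb Z^k$. It is *perfect* if, in addition, every polynomial of degree at most two that vanishes at its integer zeros is a multiple of it.

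**Theorem 2.3 ([16]; see also [15])** *There is no perfect polynomial for $2\le k\le5$. For $k=6$, the sphere through the 27 lattice points nearest to a deep hole of $E_6$ gives a perfect polynomial.*

These 27 points are the vertices of the Schläfli polytope, and their barycenter is the center of the sphere. They do not have width one, since otherwise a degenerate quadratic $a(a-1)$ would vanish on them. The appendix derives the following consequence of Theorem 2.3.

**Lemma 2.2** *Let $1\le k\le5$, and let $T$ be a set of integer zeros of a Delaunay polynomial that affinely spans $\mathbb R^k$. Then $T$ has width one.*

**Definition 2.2** *Let $\ell$ be an affine function that depends on the continuous variables and satisfies $\ell\le0$ on $C\cap\Lambda$. The set $T(\ell)=\pi(C\cap\Lambda\cap\{\ell=0\})$ is a contact set of $C$.*

Our main results are the following.

**Theorem 2.4** *A strictly convex body has finite split rank if and only if each of its contact sets with at least two points has width one. This always holds if $p\le3$. For every $p\ge4$ and $d\ge1$, it fails for some strictly convex body.*

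**Theorem 2.5** *There is an absolute constant $r^*$ such that the following hold.*

*(i) If $p\le5$, or if $(p,d)=(6,0)$, every ellipsoid has split rank at most $r^*$.*

*(ii) If $p\ge6$ and $d\ge1$, some ellipsoid has infinite split rank.*

*(iii) If $p\ge7$ and $d=0$, the split rank of a Euclidean ball tends to infinity with its radius, uniformly in its center.*

### 2.1 Proof Outline of Theorem 2.4

A contact set that does not have width one protects a point outside $C_I$ from every round of cuts. If a contact set has width one, we tilt the inequality in two opposite directions. The tilted inequalities have smaller contact sets, and one split recovers the original from them. This leaves contact sets with one point, which are handled by Lemma 3.3 or by exposing a fiber as a face.

### 2.2 Proof Outline of Theorem 2.5

For (i), we take a sequence of inequalities of growing rank and rescale the caps that they cut off. In the limit some lattice directions become continuous. If the inequality is constant in those directions, its contact set lies in a face and we use induction. Otherwise at most five discrete directions remain, and Lemma 2.2 reduces the problem to one fiber. The fiber still carries a fine lattice and need not be a face. Lemma 3.4 lets us apply induction there as well.

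## 3. Separation

The first lemma is a form of the argument behind Theorem 1.1.

**Lemma 3.1** *Let $Q$ be convex, and let $V\subseteq Q\cap\Lambda$ have $N$ points and barycenter $o$. Suppose that $o+e\in Q$, and that every integral $a$ with $a(V)\subseteq\{0,1\}$ is constant on $V$ and along $e$. Then $o+(N+1)^{-t}e\in Q^t$ for all $t$.*

*Proof.* Since $V\subseteq Q^1$, it suffices to treat $t=1$. Fix an integral $a$. If $a(o+e)\notin(0,1)$, then $Q_a$ contains $[o,o+e]$. Otherwise some $v\in V$ has $a(v)\ge2$ or $a(v)\le-1$, so $(o+e+v)/2\in Q_a$. Then
$$o+\frac e{N+1}=\frac2{N+1}\cdot\frac{o+e+v}2+\frac1{N+1}\sum_{v'\in V\setminus\{v\}}v'\in Q_a.\qquad\square$$

**Lemma 3.2** *Let $D$ be a convex body and $u:\mathbb R^n\to\mathbb R^m$ an affine surjection. Suppose that $D$ contains a ball of radius $s$ centered on $\{u=0\}$. If $g$ is affine and $g\le0$ on $D\cap\{u=0\}$, then $g\le\langle w,u\rangle$ on $D$ for some $w$ whose norm is bounded in terms of $u$, $s$ and $\max_D|g|$.*

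*Proof.* Take a supergradient $w$ at $0$ of the concave function $z\mapsto\max\{g(x):x\in D,\ u(x)=z\}$. On the ball we have $\langle w,u\rangle\ge-\max_D|g|$, which bounds $w$. □

The next lemma turns an approximate inequality into an exact one. As in the separation argument of [10], we approximate a real normal vector by an integer one.

**Lemma 3.3** *For all $m\ge1$ and $\nu,L>0$ there is $\varepsilon>0$ with the following property. Let $u=(u_1,\dots,u_m)$ be integral functions. Suppose that an affine function $g$ satisfies*
$$g\le\varepsilon-2\nu\|u\|_\infty\qquad\text{and}\qquad g\le\langle w,u\rangle$$
*on a convex set $Q$, where $\|w\|_1\le L$. Then $g\le-\nu\|u\|_\infty$ on $Q^{m+1}$.*

*Proof.* Put $K=\lceil2m/\nu\rceil$, $M=K(L+\nu)+m$ and $\varepsilon=\nu/(2M)$. It suffices to derive $g\le\langle w^*,u\rangle$ for each $w^*$ with $\|w^*\|_1\le\nu$.

Let $w^0=w$ and $w^1=w-\lfloor K(w-w^*)\rfloor/K$, so that $\|w^1-w^*\|_1\le\nu/2$. Obtain $w^2,\dots,w^{m+1}=w^*$ by replacing one coordinate at a time with that of $w^*$. For $i\ge1$ we have $\|w^i\|_1\le3\nu/2$, and $w^{i-1}-w^i$ is a nonnegative multiple of an integer vector $b^i$ with $\|b^i\|_1\le M$.

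Suppose that $g\le\langle w^{i-1},u\rangle$ on $Q^{i-1}$. Where $\langle b^i,u\rangle\le0$, this gives $g\le\langle w^i,u\rangle$. Where $\langle b^i,u\rangle\ge1$, we have $\|u\|_\infty\ge1/M$, and hence
$$g-\langle w^i,u\rangle\le\varepsilon-\tfrac\nu2\|u\|_\infty\le0.$$
Thus $g\le\langle w^i,u\rangle$ on $Q^i$. □

The term $\nu\|u\|_\infty$ gained in Lemma 3.3 allows us to simulate split cuts inside the fiber $\{u=0\}$. Each round uses up a little of it, and the loss is small when the lattice in the fiber is fine.

**Lemma 3.4** *Write $x=(v,u)\in\mathbb R^k\times\mathbb R^m$, and let $\Lambda=\Lambda'\times\Lambda''$ with $\Lambda''\subseteq\mathbb Z^m$. Suppose that every nonconstant integral function of $\Lambda'$ has gradient of norm at least $\lambda$. Let $\rho(v,u)=v+Nu$ with $N$ linear. Let $\Gamma\subseteq\mathbb R^k$ be the cone generated by the ball with center $-e$ and radius $s$, and let $Y=Y+\Gamma$ be convex. Put $\delta=m/(s\lambda)$ and let $\kappa\ge\delta$. If $Q$ is convex and*
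$$\rho(x)+\kappa\|u\|_\infty e\in Y\quad\text{for all }x\in Q,$$
*then $\rho(x)+(\kappa-2\delta)\|u\|_\infty e\in Y^1$ for all $x\in Q^1$.*

*Proof.* Fix $\bar x=(\bar v,\bar u)\in Q^1$ and an integral function $a$ of $\Lambda'$ with gradient $a_0$. The case $a_0=0$ is trivial. Choose $w$ with $\|w\|_1=\kappa-\delta$ and $\langle w,\bar u\rangle=(\kappa-\delta)\|\bar u\|_\infty$. For $c\in[0,1)^m$ let
$$\psi(x)=\rho(x)+\langle w,u\rangle e+\langle c,u\rangle\frac{a_0}{\|a_0\|^2}.$$
Then $a(\psi(x))=a(v)+\langle c'+c,u\rangle$, where $c'$ does not depend on $c$. Choose $c$ so that $c'+c\in\mathbb Z^m$. Then $a\circ\psi$ is integral.

The last term of $\psi$ has norm at most $s\delta\|u\|_\infty$. Hence $\psi(x)\in\rho(x)+\kappa\|u\|_\infty e+\Gamma$, and so $\psi(Q)\subseteq Y$. Since $\bar x\in Q_{a\circ\psi}$, we get $\psi(\bar x)\in Y_a$. The same norm estimate and Lemma 2.1(ii) give
$$\rho(\bar x)+(\kappa-2\delta)\|\bar u\|_\infty e\in\psi(\bar x)+\Gamma\subseteq Y_a.\qquad\square$$

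## 4. Split Rank of a Strictly Convex Body

In this section $C$ is a strictly convex body, and points are written $(x,y)\in\mathbb R^p\times\mathbb R^d$. Only finitely many fibers $\{z\}\times\mathbb R^d$ with $z\in\mathbb Z^p$ meet $C$. The hull $C_I$ need not be a polytope, so we work with sequences of inequalities.

**Proposition 4.1** *Suppose that every contact set of $C$ with at least two points has width one. Let $\ell_j\to\ell$ be affine functions with $\ell_j\le0$ on $C_I$, where $\ell$ depends on $y$. Then there is $t$ such that $\ell_j\le0$ on $C^t$ for all large $j$.*

*Proof.* We use induction on $|T(\ell)|$. If $T(\ell)=\emptyset$, then $\ell<0$ on $C_I$ and Lemma 2.1(iv) applies.

Suppose that $T(\ell)=\{z\}$ with $z\in\operatorname{int}\pi(C)$, and put $u=x-z$. For some $\nu>0$ we have $\ell+2\nu\|u\|_\infty\le0$ on $C\cap\Lambda$, and hence on $C_I$. The fiber over $z$ meets $\operatorname{int}C$, so Lemma 3.2 gives $\ell_j\le\langle w_j,u\rangle$ on $C$ with $w_j$ bounded. Take $\varepsilon$ from Lemma 3.3. By Lemma 2.1(iv), there is $t$ such that $\ell_j\le\varepsilon-2\nu\|u\|_\infty$ on $C^t$ for large $j$. Lemma 3.3 gives $\ell_j\le0$ on $C^{t+p+1}$.

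Suppose that $T(\ell)=\{z\}$ with $z\in\operatorname{bd}\pi(C)$. Since $\pi(C)$ is strictly convex, $z$ is a vertex of the lattice polytope $\pi(C_I)$. Choose an integral $b$ that vanishes at $z$ and is negative on the rest of this polytope. By Theorem 2.1 and Lemma 2.1(iii), $\pi(C^t)=\pi(C_I)$ for large $t$. Then $C^t\cap\{b\ge0\}$ lies in the fiber over $z$, so $\ell_j\le0$ there. Also $\ell<0$ on $C_I\cap\{b\le-1\}$, so $\ell_j<0$ on $C^t\cap\{b\le-1\}$ for large $t$ and $j$. One more split finishes this case.

Finally, suppose that $|T(\ell)|\ge2$, and choose an integral $a$ with $a(T(\ell))=\{0,1\}$. For small $\kappa>0$ and large $j$, the functions
$$\ell_j+\kappa(a-1)\qquad\text{and}\qquad\ell_j-\kappa a \tag{1}$$
are nonpositive on $C_I$. Indeed, the added terms are nonpositive over $T(\ell)$, and $\ell$ is bounded away from zero on the rest of $C\cap\Lambda$. The contact sets of the two limits are $T(\ell)\cap\{a=1\}$ and $T(\ell)\cap\{a=0\}$. By induction, both functions are nonpositive on some $C^t$ for large $j$. They imply $\ell_j\le0$ where $a\ge1$ and where $a\le0$, respectively, and hence on $C^{t+1}$. □

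*Proof of Theorem 2.4.* The cases $p=0$ and $d=0$ are immediate, the latter by Theorem 2.1.

*Necessity.* Suppose that $T(\ell)$ has at least two points and does not have width one. Form $V$ by choosing one point of $C\cap\{\ell=0\}$ over each point of $T(\ell)$. Its barycenter $o$ lies in $\operatorname{int}C$. Choose a continuous direction $e$ with $o+e\in C$ and $\ell(o+e)>0$. By Lemma 3.1, every $C^t$ contains a point with $\ell>0$.

*Sufficiency.* Suppose that there are points $(x_j,y_j)\in C^j\setminus C_I$ for all $j$. For large $j$ we have $x_j\in\pi(C_I)$. Choose a unit vector $c_j$ such that $\langle c_j,y_j\rangle$ exceeds the maximum of $\langle c_j,y\rangle$ over $(x_j,y)\in C_I$. For $z\in\pi(C)\cap\mathbb Z^p$ let $h_{j,z}=\max\{\langle c_j,y\rangle:(z,y)\in C\}$. By linear programming duality, the first maximum equals
$$\min_{w,\beta}\{\langle w,x_j\rangle+\beta:\ \langle w,z\rangle+\beta\ge h_{j,z}\text{ for all }z\}.$$
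The constraint matrix is fixed and the right-hand sides are bounded. Least-norm points of minimal optimal faces therefore give bounded optimal solutions $(w_j,\beta_j)$. The functions $\ell_j=\langle c_j,y\rangle-\langle w_j,x\rangle-\beta_j$ are nonpositive on $C_I$ and positive somewhere on $C^j$. A convergent subsequence contradicts Proposition 4.1.

*The case $p\le3$.* Suppose that an integer point $z$ is a proper convex combination of two or more points of $T(\ell)$. The same combination of the corresponding points of $C\cap\{\ell=0\}$ is an interior point of $C$ over $z$. Moving it in a continuous direction gives a point of $C\cap\Lambda$ with $\ell>0$, which is impossible. Thus $T(\ell)$ is the vertex set of an empty lattice polytope, and Theorem 2.2 applies.

*The case $p\ge4$, $d\ge1$.* Let $T\subseteq\mathbb Z^4\times\{0\}\subseteq\mathbb Z^p$ be the vertex set of an empty simplex that does not have width one. We use balls that are centered in $\mathbb R^p\times\{0\}$ and contain $T\times\{0\}$. Start with any such ball. For each integer $z$ in its projection, add a ball that misses $(z,0)$ if $z\notin T$, and one with $(z,0)$ on its boundary if $z\in T$. The intersection $C$ of these finitely many balls is a strictly convex body with $C\cap\Lambda=T\times\{0\}$. The contact set of $\ell=y_1$ is $T$. □

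## 5. Split Rank of an Ellipsoid

For the induction we need sets that agree with an ellipsoid only near the cap to be removed.

**Proposition 5.1** *Let $p\le5$ or $(p,d)=(6,0)$. There is $r(p,d)$ with the following property. Let $\Lambda$ be a mixed lattice of type $(p,d)$, $E$ an ellipsoid, and $\ell$ an affine function with $\ell\le0$ on $E\cap\Lambda$ and $G:=\max_E\ell>0$. If $R$ is convex and*
$$R\cap\{\ell\ge-G\}=E\cap\{\ell\ge-G\},$$
*then $\ell\le0$ on $R^{r(p,d)}$.*

*Proof.* Fix $d$ and use induction on $p$. For $p=0$ the hypotheses cannot hold. Let $r\ge1$ be a bound for all smaller values of $p$.

If $\ell>0$ on all of $E$, then $R=E$ misses $\Lambda$, and Theorem 2.1 applied to its projection gives a bound. So if the proposition fails, there are instances $(\Lambda_j,E_j,\ell_j,R_j)$ with $\max_{E_j}\ell_j=1$ and $\min_{E_j}\ell_j\le0$ such that $\ell_j>0$ somewhere on $R_j^j$. Put
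$$D_j=E_j\cap\{\ell_j\ge-1\}=R_j\cap\{\ell_j\ge-1\}.$$

**Step 1: Normalization.** In suitable affine coordinates $(\xi,h)$ with $h=1-\ell_j$,
$$D_j=\{\|\xi\|^2\le h-\alpha_jh^2,\ h\le2\},\qquad0<\alpha_j\le1.$$
In these coordinates, choose a reduced basis for the discrete part of $\Lambda_j$, orthogonal to the continuous directions. Its normalized vectors, together with an orthonormal basis of the continuous directions, have determinant bounded away from zero.

Pass to a subsequence along which the length of each lattice basis vector converges in $[0,\infty]$. We take new coordinate vectors as follows. Normalize the vectors whose lengths tend to $0$. Keep those whose lengths have a finite positive limit. Divide each remaining vector by its length rounded up to an integer. This change of coordinates and its inverse are bounded.

After a bounded translation and a further passage to a subsequence, we can write points as $x=(v,u)\in\mathbb R^k\times\mathbb R^m$ so that the following hold.

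* $\ell_j\to\ell$ and $D_j\to D$, where $D$ is the part of an ellipsoid or solid elliptic paraboloid on which $\ell\ge-1$, and $\max_D\ell=1$.
* $\Lambda_j=\Lambda_j'\times\Lambda_j''$. The factor $\Lambda'_j$ is a product of lines and of arithmetic progressions whose steps tend to $0$.
* $\Lambda_j''\subseteq\mathbb Z^m$ is a product of copies of $\mathbb Z$ and of progressions whose steps tend to $\infty$. In each of the latter, the element nearest to $0$ is constant or tends to infinity in absolute value.

In particular, affine functions of $u$ with integer coefficients are integral for every $\Lambda_j$. An open segment joining two distinct points of $D$, one of which has $\ell>-1$, lies in $\operatorname{int}D$. We have $m\ge1$, since otherwise $\Lambda_j$ would eventually meet $D_j\cap\{\ell_j>0\}$.

Call $z\in\mathbb Z^m$ *live* if $z\in\Lambda_j''$ for large $j$, and put $A_z=\mathbb R^k\times\{z\}$. The points of $\Lambda_j$ become dense in $A_z$ when $z$ is live. Every integer point in the affine hull of the live points is live.

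**Step 2: The limit of the closures.** By Blaschke's selection theorem and a diagonal argument, we may assume that for every $t$ the topological closure of $R_j^t\cap D_j$ converges to a compact convex set $X_t$. The set $X=\bigcap_tX_t$ contains a point with $\ell\ge0$. It also contains all limits of points of $D_j\cap\Lambda_j$. Write $X_-=X\cap\{\ell=-1\}$. We claim that
$$X=\operatorname{conv}\Big(X_-\cup\bigcup_{z\text{ live}}(X\cap A_z)\Big). \tag{2}$$
Only finitely many of these sets are nonempty.

Let $x\in X$ lie in none of them. There is a ball about $x$, of radius $2s$ say, that for large $j$ lies in $\{\ell_j>-1\}$ and in a split $\{0<a_j<1\}$ of $\Lambda_j$. Indeed, one can use two consecutive values of some coordinate of $\Lambda_j''$. A point of $R_j^{t+1}$ near $x$ then lies on a segment of $R_j^t$ with both ends outside this ball. Letting $j\to\infty$ and then $t\to\infty$ gives a unit vector $e$ with $x\pm se\in X$. So $x$ is not extreme, which proves (2).

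Inequalities for $X$ transfer approximately to the closures:

> **(T)** Let $g_j\to g$ be affine, with $g<\max_Xg$ on $X_-$. For every $\varepsilon>0$ there is $t$ such that $g_j\le\max_Xg+\varepsilon$ on $R_j^t$ for large $j$.

On $R_j^t\cap D_j$ this follows from compactness. Moreover, for large $t$ and then large $j$, some point of $R_j^t\cap D_j$ has a greater value of $g_j$ than every point of $R_j^t\cap\{\ell_j=-1\}$. The segment from it to any point of $R_j^t\setminus D_j$ crosses $\{\ell_j=-1\}$, so $g_j$ decreases along that segment. This proves (T). Its hypothesis holds whenever $|g-\ell|<1/2$ on $D$.

Call $f_j\to f$ *admissible* if

* $f_j-\ell_j$ is a fixed affine function of $u$;
* $|f-\ell|<1/4$ on $D$;
* $f_j\le0$ on $D_j\cap\Lambda_j$ for large $j$.

The same segment argument, started from a maximizer of $\ell_j$, shows that for large $j$
$$f_j\le-\tfrac12\quad\text{on }(R_j\cup E_j)\setminus D_j. \tag{3}$$
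By density,
$$f\le0\text{ on }D\cap A_z\quad\text{if $z$ is live and $A_z$ meets }\operatorname{int}D. \tag{4}$$
Call the sequence *derivable* if there is $t$ such that $f_j\le0$ on $R_j^t$ for large $j$. The sequence $\ell_j$ is admissible. We obtain a contradiction by showing that it is derivable.

**Step 3: Subspaces that become faces.** Let $S$ be a nonempty set of live points, and suppose that $B=\mathbb R^k\times\operatorname{aff}S$ is not $\mathbb R^n$. Call $B$ *exposed* if

* $B$ meets $X$, and $\ell>-1$ on $B\cap D$;
* some affine function vanishing on $B$ is negative on $X_-$ and on $X\cap A_z$ for all live $z\notin\operatorname{aff}S$.

For example, suppose that $z$ is live, and that $A_z$ misses $\operatorname{int}D$ but contains a point $x\in X$ with $\ell(x)>-1$. A hyperplane through $A_z$ that supports $D$ meets $D$ only in $x$. Thus $A_z$ is exposed.

Let $B$ be exposed and $f_j$ admissible. We claim that there are an integral $b$ vanishing on $B$ and a number $t$ such that, for large $j$,
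$$b\le0\text{ on }R_j^t,\qquad f_j\le0\text{ on }R_j^t\cap\{b=0\}. \tag{5}$$

The functions in the definition of an exposed subspace form an open cone in the rational space of affine functions vanishing on $B$. This cone contains a basis $b_1,\dots,b_q$ with integer coefficients. By (2), $\max_Xb_i=0$. By (T), a bounded number of rounds gives $b_i<1$, and one more gives $b_i\le0$. Put $b=\sum_ib_i$. The face $\{b=0\}$ of the resulting set lies in $R_j\cap B$.

For large $j$, the set $D_j\cap B$ misses $\{\ell_j=-1\}$. If it is empty, then $f_j<0$ on $R_j\cap B$ by (3). Otherwise convexity gives $R_j\cap B=D_j\cap B=E_j\cap B$. This is a point or an ellipsoid with fewer than $p$ integer variables, so $f_j\le0$ on its $r$-th closure. Lemma 2.1(i) now gives (5).

We draw two consequences.

*(a) Every admissible sequence has $f\le0$ on $X$.* Otherwise (2) gives a point $x\in X\cap A_z$ with $z$ live and $f(x)>0$. By (4), $A_z$ misses $\operatorname{int}D$, so it is exposed. Since $f_j\le2$ on $R_j$ for large $j$, (5) shows that $f_j+2b\le0$ on both sides of the disjunction $b\le-1$ or $b\ge0$. Hence $f+2b\le0$ on $X$. As $b(x)=0$, this is a contradiction.

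Write $T(f)$ for the set of live $z$ such that $f$ vanishes somewhere on $X\cap A_z$.

*(b) If $B=\mathbb R^k\times\operatorname{aff}T(f)$ is exposed, then $f_j$ is derivable.* Take $b$ from (5). By (2), $f-\kappa b\le0$ on $X$ for small $\kappa>0$. By (T), $f_j\le\kappa(b+1)$ on some $R_j^t$ for large $j$. This gives $f_j\le0$ where $b\le-1$, and (5) gives it where $b\ge0$.

By (a) and (2), $T(\ell)\ne\emptyset$. If $\ell$ does not depend on $v$, then $\ell$ itself shows that $\mathbb R^k\times\operatorname{aff}T(\ell)$ is exposed, and (b) finishes the proof. From now on we assume that $\ell$ depends on $v$. Then $k\ge1$, and the hypothesis on $(p,d)$ gives $m\le5$.

**Step 4: Reduction to one fiber.** Let $S\subseteq T(\ell)$ have at least two points. Then $D\cap\{\ell=0\}$ is an $(n-1)$-dimensional ellipsoid whose relative interior lies in $\operatorname{int}D$. Its projection to $\mathbb R^m$ is a full-dimensional ellipsoid containing $S$. No live point $z$ lies in the interior of this projection. Otherwise $A_z$ would contain an interior point of $D$ with $\ell=0$, and hence one with $\ell>0$, contrary to (4). Lemma 2.2, applied in $\operatorname{aff}S$, shows that $S$ has width one.

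We prove by induction on $|T(f)|$ that every admissible sequence with $\emptyset\ne T(f)\subseteq T(\ell)$ is derivable. If $|T(f)|\ge2$, choose an affine function $a$ of $u$ with integer coefficients and $a(T(f))=\{0,1\}$. For small $\kappa>0$, the sequences $f_j+\kappa(a-1)$ and $f_j-\kappa a$ are admissible. The added terms are nonpositive over $T(f)$, and the other points of $D_j\cap\Lambda_j$ accumulate only on sets $X\cap A_z$ where $f<0$. The sets $T$ of the two new sequences are the two parts of $T(f)$. Both sequences are derivable by induction, and one split gives $f_j\le0$, as in (1).

It remains to treat $T(f)=\{z\}$. If $A_z$ misses $\operatorname{int}D$, it is exposed and (b) applies.

**Step 5: A fiber through the interior.** Translate so that $z=0$, and identify $A_0$ with $\mathbb R^k$. Since $A_0$ meets $\operatorname{int}D$, the sections $F_j=D_j\cap A_0$ converge to $F=D\cap A_0$. By (4),
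$$\gamma_j:=\max_{F_j}f_j\longrightarrow\max_Ff=0.$$
Let $\theta_j\to\theta\ne0$ be the gradient of $f_j$ with respect to $v$. Put
$$e_j=\theta_j/\|\theta_j\|^2,\qquad\rho_j(v,u)=v+\big(f_j(v,u)-f_j(v,0)\big)e_j.$$
The maps $\rho_j$ are linear and bounded, and $f_j\circ\rho_j=f_j$. For $\varphi\in\mathbb R^k$ define
$$g_{j,\varphi}(x)=\langle\theta_j+\varphi,\rho_j(x)\rangle-\max_{v\in F_j}\langle\theta_j+\varphi,v\rangle .$$
Thus $g_{j,0}=f_j-\gamma_j$.

We apply Lemma 3.3 to these functions. By (2), we can choose $\nu>0$ with $f+2\nu\|u\|_\infty\le0$ on $X$ and $2\nu\|u\|_\infty<1/8$ on $D$. Let $L$ be the bound of Lemma 3.2 for functions with $|g|\le2$ on $D_j$, which is uniform for large $j$. Take $\varepsilon$ from Lemma 3.3, and choose $\zeta>0$ with $\zeta(1+\|x\|_\infty)<\min\{\varepsilon/2,1/8\}$ on $D$.

Apply (T) to the finitely many sequences $f_j\pm2\nu u_i+\zeta(1\pm x_l)$. This gives $t$ such that, for large $j$,
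$$f_j+2\nu\|u\|_\infty+\zeta(1+\|x\|_\infty)\le\varepsilon\quad\text{on }R_j^t.$$
Choose $0<\eta<\|\theta\|/4$ so small that $|g_{j,\varphi}-f_j|\le\zeta(1+\|x\|_\infty)$ on $\mathbb R^n$ whenever $\|\varphi\|\le\eta$ and $j$ is large. Then $g_{j,\varphi}\le\varepsilon-2\nu\|u\|_\infty$ on $R_j^t$.

Lemma 3.2 gives $g_{j,\varphi}\le\langle w,u\rangle$ on $D_j$ with $\|w\|_1\le L$. Equality holds at a maximizer of $g_{j,\varphi}$ on $F_j$. That point has $\ell_j>-1$, so $R_j$ and $D_j$ agree near it. By convexity, the inequality holds on all of $R_j$. Lemma 3.3 now yields
$$g_{j,\varphi}\le-\nu\|u\|_\infty\quad\text{on }R_j^{t+m+1},\qquad\|\varphi\|\le\eta. \tag{6}$$
For indices with $\gamma_j\le0$, the case $\varphi=0$ already gives $f_j\le0$. Consider the indices with $\gamma_j>0$, and put
$$Y_j=\{v\in\mathbb R^k:g_{j,\varphi}(v,0)\le0\text{ whenever }\|\varphi\|\le\eta\}.$$
We claim that, for large $j$,
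$$Y_j\cap\{f_j\ge-\gamma_j\}=E_j\cap A_0\cap\{f_j\ge-\gamma_j\}. \tag{7}$$

By (3), the right side lies in $F_j\subseteq Y_j$. For the converse, note that $f$ has a unique maximizer $v_0$ on $F$. It satisfies $\ell(v_0)>-1$, so the boundary of $F$ is smooth there, with outer normal $\theta$. Suppose that $v\notin F_j$ and $f_j(v)\ge-\gamma_j$. Join $v$ to an interior point of $F_j$ with $f_j>0$. The segment leaves $F_j$ at a point with $f_j\ge-\gamma_j$. Such boundary points tend uniformly to $v_0$, and their unit outer normals tend to $\theta/\|\theta\|$. For large $j$, the normal is therefore a positive multiple of some $\theta_j+\varphi$ with $\|\varphi\|\le\eta$. The point $v$ violates the corresponding inequality, which proves (7).

The ellipsoid $E_j\cap A_0$ has $p-m<p$ integer variables. By admissibility and (3), none of its points in $\Lambda_j$ has $f_j>0$. The induction hypothesis on $p$ and (7) give
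$$f_j\le0\quad\text{on }Y_j^r. \tag{8}$$

For large $j$ and $\|\varphi\|\le\eta$ we have $1/2\le\langle\theta_j+\varphi,e_j\rangle\le2$. So the recession cone of $Y_j$ contains a ball of fixed radius $s>0$ about $-e_j$, and (6) gives
$$\rho_j(x)+\tfrac\nu2\|u\|_\infty e_j\in Y_j\quad\text{for all }x\in R_j^{t+m+1}.$$
The steps of $\Lambda'_j$ tend to zero, so the number $\delta=\delta_j$ in Lemma 3.4 tends to zero. Once $2r\delta_j\le\nu/2$, we can apply that lemma $r$ times to obtain
$$\rho_j(x)+\big(\tfrac\nu2-2r\delta_j\big)\|u\|_\infty e_j\in Y_j^r\quad\text{for all }x\in R_j^{t+m+1+r}.$$
Evaluating $f_j$ at this point and using (8) gives $f_j(x)\le0$. Thus $f_j$ is derivable.

This completes the induction of Step 4. Hence $\ell_j$ is derivable, a contradiction. □

*Proof of Theorem 2.5.* (i) Let $\langle w,x\rangle+\langle c,y\rangle\le\beta$ be valid for $E_I$. Map $(x,y)$ to $(x,\langle c,y\rangle)$ if $c\neq0$, and to $x$ otherwise. The image of $E$ is an ellipsoid with at most one continuous variable, and the inequality is valid for its mixed-integer hull. Apply Proposition 5.1 with $R$ equal to this ellipsoid, and then Lemma 2.1(iii). We may take $r^*$ to be the largest of $r(6,0)$ and the numbers $r(p,d)$ with $p\le5$ and $d\le1$.

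(ii) Let $q$ be the perfect polynomial in six variables from Theorem 2.3, and let
$$E=\{(x,y):q(x_1,\dots,x_6)+x_7^2+\dots+x_p^2+\|y\|^2\le0\}.$$
The set $E\cap\Lambda$ consists of the 27 integer zeros of $q$, with all other coordinates zero. The contact set of $\ell=y_1$ does not have width one, so Theorem 2.4 applies.

(iii) Suppose that a sequence of balls in $\mathbb R^n$, $n\ge7$, has radii $\varrho\to\infty$ and split rank at most $t$. Let $L=E_6\oplus\mathbb Z^{n-7}$, let $\tau$ be the squared radius of a deep hole of $E_6$, and put
$$\delta=82^{-t}\tau/6,\qquad\Lambda_0=L\times\delta\mathbb Z.$$
After a translation and an arbitrary rotation about its center, each ball has the form $\|x\|^2+y^2+2\varrho y\le0$, with $(x,y)\in\mathbb R^{n-1}\times\mathbb R$. Apply the map $(x,y)\mapsto(\alpha x,2\varrho\alpha^2y)$, where $2\varrho\alpha^{n+1}=\det\Lambda_0$. The ball becomes
$$B_\varrho=\{\|x\|^2+y+y^2/(2\varrho\alpha)^2\le0\}.$$
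These sets lie in the paraboloid $\Pi=\{y\le-\|x\|^2\}$. Since $\varrho\alpha\to\infty$, they eventually contain any given compact subset of $\operatorname{int}\Pi$.

The sets $g\,\mathrm{SO}(n)\mathbb Z^n$ become equidistributed in the space of unimodular lattices as $g$ leaves all compact subsets of $\mathrm{SL}_n(\mathbb R)$ [17]. We may therefore choose the rotations so that, along a subsequence, the images of $\mathbb Z^n$ are $H_\varrho(\Lambda_1)$. Here $\Lambda_1$ is a translate of $\Lambda_0$, and the affine maps $H_\varrho$ tend to the identity.

In the corresponding translate of $L$, let $T$ be the vertex set of a Schläfli polytope, with center $c$. The function
$$\ell(x,y)=y+\|x\|^2-\|x-c\|^2+\tau$$
is affine and nonpositive on $\Pi\cap\Lambda_1$. Since $\Pi\cap\{\ell\ge0\}$ is compact, $\ell\le\delta$ on the integer hull of $B_\varrho$ for large $\varrho$.

Over each point of $T$, take the three highest points of $\Lambda_1\cap\operatorname{int}\Pi$. These form a set $V$ of 81 points on which $-3\delta\le\ell<0$. Their barycenter $o$ lies over $c$, so $o+e\in\operatorname{int}\Pi$ for $e=(0,\tau)$. An integral function with values in $\{0,1\}$ on $V$ is constant along $e$, because $V$ has three points on a vertical line. It is then constant on $V$, because $T$ does not have width one.

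Apply Lemma 3.1 to $H_\varrho(V)$. For large $\varrho$, the set $B_\varrho^t$ contains $H_\varrho(o+82^{-t}e)$. At this point $\ell\ge82^{-t}\tau-4\delta=2\delta$, so it lies outside the integer hull. This is a contradiction. □

## Appendix A. Omitted Proofs

*Proof of Lemma 2.1.* (i) A convex combination of points of $Q$ lies in $\{b=0\}$ only if all the points used do. Apply this to each split and iterate.

(ii) Let $x\in Q$ satisfy $a(x)\notin(0,1)$, and let $e\in\Gamma$. Then $a(x+se)\notin(0,1)$ for all large $s$, so $x+e\in Q_a$. Take convex hulls and intersections.

(iii) This follows from $\psi(Q_{a\circ\psi})\subseteq\psi(Q)_a$.

(iv) Compactness is preserved by convex hulls and intersections. Let $x\in\bigcap_tQ^t$ with $x\notin\Lambda$. Some split contains a ball of radius $s>0$ about $x$. For each $t$ there is then a unit vector $e_t$ with $x\pm se_t\in Q^t$. Passing to a limit shows that $x$ is not an extreme point of $\bigcap_tQ^t$. All extreme points therefore lie in $Q\cap\Lambda$. The reverse inclusion is clear. □

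*Proof of Lemma 2.2.* The polynomials of degree at most two that are nonnegative on $\mathbb Z^k$ and vanish on $T$ form a nonzero, closed, pointed cone. Let $g$ generate an extreme ray. Its quadratic part is positive semidefinite, with kernel $N$ say. The function $g$ is constant along $N$, since otherwise it would be negative at lattice points near a ray in $N$.

Let $N'$ be the smallest rational subspace containing $N$. By Kronecker's theorem, $g\ge0$ on $\mathbb Z^k+N'$. The derivatives of $g$ along $N'$ therefore vanish on $T$. They are affine functions and $T$ spans $\mathbb R^k$, so they vanish everywhere. Hence $N'=N$, and $g$ descends to a Delaunay polynomial $\bar g$ on a quotient lattice of rank between 1 and 5.

If a polynomial $h$ of degree at most two vanishes at the integer zeros of $\bar g$, then $\bar g\pm\varepsilon h$ are nonnegative on the lattice for small $\varepsilon$. Extremality makes $h$ a multiple of $\bar g$. So $\bar g$ is perfect, and the quotient has rank one by Theorem 2.3. The integer zeros of $\bar g$ are then two consecutive integers, and $T$ maps onto both because it spans $\mathbb R^k$. □
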